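# Minimax Regret of High-Dimensional Linear Bandits under Weak Latent Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the regret of the latent heterogeneous bandit of Chen, Chen, Jing and Liu (2025) depends on the separation $\Delta$ between its two latent groups and on the number $K$ of arms. Their upper and lower bounds on the regular regret both scale as $\sqrt T$, but the upper bound assumes well-separated groups and a warm start. We show that without separation the minimax exponent changes, even for covariates that identify the mixture. Up to a factor $s\log^2(dT)$, where $s$ is the sparsity and $d$ the dimension, the minimax regular regret in high dimensions is
$$\sqrt T+\min\{(KT)^{4/9},\,T^{4/7}\}.$$

The difficulty is not monotone in the separation. With many arms, the regret is of order $\sqrt T$ for distant groups and for nearly identical groups, and it peaks at $\Delta=T^{-1/7}$. One policy attains the whole curve without knowing $\Delta$ and without a warm start. We also find the second-order term of the strong regret. Finally, an example shows that the original assumptions alone permit linear regular regret when the number of arms grows.

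*Keywords*: Latent heterogeneity; Sparse linear bandits; Mixed regression; Margin condition; Minimax regret

## 1 Introduction

A platform that targets promotions often sees similar customers respond differently to the same coupon. Chen et al. (2025) model this by drawing an unobserved group for each customer from a logistic model and giving each group its own sparse linear reward. They compare a policy with two oracles. The *strong* oracle sees the realized group. The *regular* oracle knows only the parameters and serves the more probable group.

Their strong regret is linear in the horizon $T$. For the regular regret they give a lower bound of order $\sqrt{sT\log d}$ and an upper bound of order $s\sqrt{T\log d}$, up to a logarithm. The upper bound requires a large separation $\Delta=\|\beta_1^*-\beta_2^*\|_2$ between the groups' coefficients and a good initial estimate. The class in the lower bound requires neither, and neither bound displays the number of coupons $K$.

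A platform cannot choose how different its customers are, and it may have many coupons. We ask whether $\sqrt T$ is then still the right rate. It is not, and the following calculation suggests why. After $n$ random offers, mean rewards are known to accuracy $n^{-1/2}$. The difference between the groups may be visible only in the variance, where it is known to accuracy $\min\{\Delta,n^{-1/2}/\Delta\}$. This can be as large as $n^{-1/4}$. Under a margin condition, it is also the fraction of customers whose oracle coupon remains undetermined, and each of them costs $n^{-1/2}$. Balancing $n$ against $Tn^{-3/4}$ gives $T^{4/7}$.

We make three contributions. First, we prove lower bounds that depend on $T$, $K$ and $\Delta$. They cover the regular regret and the *Bayes regret*, which is the strong regret minus its policy-independent linear part. For $K,d\ge T^{1/3}+2$ the rates are as follows.

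| Separation | Regular regret | Bayes regret |
|---|---|---|
| $\Delta\le T^{-1/4}$ | $\sqrt T$ | $\sqrt T$ |
| $T^{-1/4}\le\Delta\le T^{-1/7}$ | $(T\Delta)^{2/3}$ | $(T\Delta)^{2/3}$ |
| $T^{-1/7}\le\Delta\le 1/6$ | $\sqrt{T/\Delta}$ | $(T\Delta)^{2/3}$ |

Second, we match these bounds up to a factor $s\log^2(dT)$ with a policy that adapts to $\Delta$. Under weak separation the group probabilities need not be estimable, so the policy never classifies a customer. It uses only the mean reward and the line through the two coefficient vectors. These reduce almost every menu to three arms, one of which is at least as good as the regular oracle's.

Third, we show that some identifiability condition is needed. Under the original assumptions alone, including separation and the warm start, every policy can incur linear regular regret when $K$ is of order $T$.

### 1.1 Related Works

**Sparse bandits.** With a fixed number of arms and sufficiently diverse covariates, a margin condition yields polylogarithmic regret (Bastani and Bayati, 2020). Without a margin, Hao et al. (2020) prove the rate $T^{2/3}$ in high dimensions, and Flynn et al. (2025) prove a contextual lower bound of order $\sqrt{KsT}$. We borrow from Hao et al. the device of informative but costly arms. Our instances must also satisfy a margin condition in each group, and the mixture is what allows the mean reward to lose that margin.

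**Regression-based policies.** Inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) gives regret $O(\sqrt{KsT\log(dT)})$ in the present model. This settles the exponent for fixed $K$ but is vacuous for $K\ge T$. Foster et al. (2021) restrict the weighting to plausible arms. We use the same tool, and our contribution is the reduction to three arms.

**Weakly separated mixtures.** The estimation rate $\min\{\Delta,n^{-1/2}/\Delta\}$ for balanced mixed regression is due to Chen, Yi and Caramanis (2014); see also Kwon et al. (2021). With unknown weights, two components can be estimated only at rate $n^{-1/6}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). Doss et al. (2023) separate the estimation of a subspace from this slower low-dimensional problem. Our results show that the slower problem does not affect the regret exponent.

**Latent bandits.** In Maillard and Mannor (2014) and Pal et al. (2023), a user keeps the same group over repeated visits. Here the group is redrawn in every round.

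### 1.2 Notations and Organization

We write $[n]=\{1,\dots,n\}$, $p(t)=1/(1+e^{-t})$ and $\Lambda=s\log^2(dT)$. The constants $c,C$, and those hidden in $\lesssim$, depend only on the noise level $\sigma$ and the regularity constant $M$ of Section 4. Throughout, $K\ge2$, $4\le s\le d$, and $T$ exceeds a constant depending on $(M,\sigma)$.

Section 2 states the problem, Section 3 describes the policy, and Section 4 gives the guarantees. Section 5 presents the example with linear regret, and Section 6 concludes. All proofs are in the supplement.

## 2 Problem Formulation

### 2.1 The Model

Customer $i\in[T]$ has a context $X_i=(z_i,x_{i,1},\dots,x_{i,K})$, whose components lie in $\mathbb R^d$. Contexts are i.i.d. with an unknown law, and the components of one context may be dependent. The group $g_i\in\{1,2\}$ is unobserved, and
$$\mathbb P(g_i=1\mid X_i)=p(z_i^\top\theta^*),\qquad y_i=x_{i,\hat a_i}^\top\beta^*_{g_i}+\xi_i .$$
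Here $\hat a_i$ is the chosen arm and $\xi_i\sim\mathcal N(0,\sigma^2)$ is independent noise. The vectors $\theta^*,\beta_1^*,\beta_2^*$ are $s$-sparse.

For $\gamma=(\theta,\beta_1,\beta_2)$, put $v=\beta_1-\beta_2$ and $b_\gamma(z)=\beta_2+p(z^\top\theta)v$. Stars and hats denote true and estimated quantities, and we drop $i$ for a generic customer. The mean reward of arm $k$ is $f_k=x_k^\top b^*(z)$, and the separation is $\Delta=\|v^*\|_2>0$.

### 2.2 Regular, Strong and Bayes Regret

The regular oracle plays $\tilde a=\arg\max_k x_k^\top\beta^*_{\tilde g}$, where $\tilde g=1$ if $z^\top\theta^*\ge0$ and $\tilde g=2$ otherwise. Given the context, the group is independent of the action. The regular and Bayes regrets can therefore be written as
$$\widetilde{\rm Reg}(T)=\mathbb E\sum_{i\le T}(f_{i,\tilde a_i}-f_{i,\hat a_i}),\qquad {\rm Reg}^B(T)=\mathbb E\sum_{i\le T}\big(\max_kf_{i,k}-f_{i,\hat a_i}\big).$$
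In particular $\widetilde{\rm Reg}\le{\rm Reg}^B$. The strong regret compares with $\max_kx_k^\top\beta_g^*$, so
$${\rm Reg}^*(T)=T\,\mathbb E\big[\max_kx_k^\top\beta^*_g-\max_kf_k\big]+{\rm Reg}^B(T).$$
The first term does not depend on the policy. Thus ${\rm Reg}^B$ is exactly the part of the strong regret that learning can reduce.

## 3 Learning and Decision without Separation

Section 3.1 turns a batch of random offers into a rule for shortlisting arms. Section 3.2 decides how long to explore and how to use the shortlists.

### 3.1 Moment Fitting and Shortlists

Let $\Gamma$ be the set of triples of $s$-sparse vectors with entries in $(sT)^{-1}\mathbb Z$ that satisfy $\|\theta\|_2\le M^{3/2}$ and $\|\beta_g\|_1\le1$. Then $\log|\Gamma|\lesssim s\log(dT)$. Define
$$f_\gamma(x,z)=x^\top b_\gamma(z),\qquad h_\gamma(x,z)=p(z^\top\theta)(x^\top\beta_1)^2+(1-p(z^\top\theta))(x^\top\beta_2)^2 .$$
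Set $\varepsilon_n=C_0\Lambda/\sqrt n$, with $C_0\ge1$ from Theorem 1. Ties are broken by a fixed rule.

**Algorithm 1 (Shortlist construction).** The input is $2n$ rounds with uniformly random arms and a target, either regular or Bayes.

1. On the first $n$ rounds, with $x_i=x_{i,\hat a_i}$, let $\hat\gamma$ minimize
$$\sum_i\big[(y_i-f_\gamma(x_i,z_i))^2+(y_i^2-\sigma^2-h_\gamma(x_i,z_i))^2\big]$$
over those $\gamma\in\Gamma$ with $\max_i|z_i^\top\theta|\le M+1$. Call the other $n$ contexts the *reference contexts*.
2. Put $\eta=3\varepsilon_n/\|\hat v\|_2$. If the target is Bayes, or if $\hat v=0$, put $\eta=\infty$.
3. For a context $X$, let $\hat p=p(z^\top\hat\theta)$ and
$$\ell_k(t)=x_k^\top(\hat\beta_2+t\hat v),\qquad G_k(t)=\max_l\ell_l(t)-\ell_k(t).$$
The *plausible set* is $A(X)=\{k:G_k(\hat p)\le2\varepsilon_n\}$. The *shortlist* $S(X)$ consists of a maximizer of $\ell_k(\hat p)$, together with a maximizer and a minimizer of $x_k^\top\hat v$ over $A(X)$.
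4. Let $J(X)$ be the set of $t\in\mathbb R$ at which two or more arms of $A(X)$ have $G_k(t)\le4\eta$. Put $U^\pm(X)=\sup(\pm J(X))$, with $\sup\emptyset=-\infty$.
5. *Flag* $X$ if $|A(X)|\ge2$ and, for at least one sign, the fraction of reference contexts $X'$ with $U^\pm(X')\ge U^\pm(X)$ is at most $8M\eta$.
6. Let $\hat q$ be the fraction of reference contexts with $|A|\ge2$, and put $q_n=\min\{\hat q+\varepsilon_n,\,18M\eta\}$.

Plausible arms have nearly equal means. If one of them is clearly best for a group, it must therefore be extreme in the direction $\hat v$. This reasoning fails only when there is a near tie at that group's position on the line $\hat\beta_2+t\hat v$. The position is unknown, but the margin condition says that ties there are rare. It is therefore enough to flag the contexts whose ties extend furthest along the line.

### 3.2 Phased Exploration and Randomized Decisions

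**Algorithm 2 (Explore, then shortlist).** The input is $T,s,M,\sigma$ and the target. The run ends after customer $T$.

1. For $\tau=0,1,\dots$, set $n=2^\tau\lceil\Lambda\sqrt T\rceil$, play uniformly for $2n$ rounds, and apply Algorithm 1 to these rounds. Leave the loop as soon as
$$Tq_n\min\{\varepsilon_n,\,K\Lambda/n\}\le n.\tag{1}$$
2. Put $\lambda=n/\Lambda$ and $\alpha=1/(4+4\sigma^2)$, and start from uniform weights on $\Gamma$. For each remaining customer:
   - Let $\mathcal L=A(X)$ if $X$ is flagged and $K\Lambda/n\le\varepsilon_n$. Otherwise let $\mathcal L=S(X)$.
   - Let $\bar f_k$ be the weighted average of $f_\gamma(x_k,z)$ over $\Gamma$, and let $k^\circ$ maximize it on $\mathcal L$.
   - Play each $k\in\mathcal L\setminus\{k^\circ\}$ with probability $[\,|\mathcal L|+\lambda(\bar f_{k^\circ}-\bar f_k)]^{-1}$, and play $k^\circ$ otherwise.
   - Multiply the weight of each $\gamma$ by $\exp\{-\alpha(y-f_\gamma(x_{\hat a},z))^2\}$.

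## 4 Theoretical Analysis

We keep four assumptions of Chen et al. (2025), with their labels. We rescale the bounds in (B1) to one and merge the other constants into a single $M\ge M_0$, where $M_0$ is a sufficiently large absolute constant.

- **(A1)** $|z^\top\theta^*|\le M$ almost surely.
- **(A4)** Each $W\in\{z,x_1,\dots,x_K\}$ has $M^{-1}I\preceq\mathbb EWW^\top\preceq MI$, and $\mathbb E\exp\{(u^\top W)^2/M^2\}\le2$ for all unit $u$.
- **(B1)** $\|x_k\|_\infty\le1$ and $\|\beta^*_g\|_1\le1$.
- **(B2)** Let ${\rm gap}_g$ be the difference between the two largest of $x_1^\top\beta^*_g,\dots,x_K^\top\beta^*_g$. Then $\mathbb P({\rm gap}_g\le t)\le Mt$ for all $t\ge0$ and $g=1,2$.

We drop their warm start (A2) and their signal-to-noise condition (A3). We add two conditions on the covariates.

- **(C1)** For a uniformly random arm $a$, almost surely $\mathbb E[\,|x_a^\top u|\,|x_a^\top w|\mid z]\ge\|u\|_2\|w\|_2/M$ for all $u,w$.
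- **(C2)** Either $z=z'$ or $z=(1,z')$, where every two-dimensional orthogonal projection of $z'$ has density at most $M$.

Condition (C1) is a conditional form of the stability condition for phase retrieval (Eldar and Mendelson, 2014). It holds, for example, if given $z$ a random arm is uniform on $[-1/4,1/4]^d$ with constant probability. Let $\mathcal P(\Delta)$ be the class of instances with separation $\Delta$ that satisfy these six conditions. It lies inside the class used in Theorem 4 of Chen et al. (2025), so our lower bounds apply there too.

### 4.1 Learning Performance

**Theorem 1.** *There is a constant $C_0$ with the following property. For every instance in $\mathcal P(\Delta)$ and $\Lambda\sqrt T\le n\le T$, with probability at least $1-T^{-2}$:*

*(a) The set $\mathcal Z=\{z:\|\hat b(z)-b^*(z)\|_1\le\varepsilon_n\}$ has probability at least $1-T^{-1/2}$.*

*(b) For some real $c_\star$, $\ \|v^*-c_\star\hat v\|_1\le\varepsilon_n/\|\hat v\|_2$.*

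*(c) $\min\{\sqrt s\Delta,\ \varepsilon_n/\|\hat v\|_2\}\lesssim\varepsilon_n/\Delta$.*

The theorem makes no claim about $\hat\theta$, and the sign and size of $c_\star$ are unknown to the policy.

### 4.2 Shortlist Accuracy

Let $a$ be the comparator's arm. This is $\tilde a$ for the regular target and $\arg\max_kf_k$ for the Bayes target.

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-2T^{-2}$, its conclusions hold and a fresh context $X$ satisfies the following.*

*(a) $\mathbb P(X\text{ is flagged})\le q_n$.*

*(b) $q_n\lesssim\varepsilon_n+\sqrt s\Delta$. For the regular target, also $q_n\lesssim\varepsilon_n+\varepsilon_n/\Delta$.*

*(c) If $z\in\mathcal Z$, then $f_a\le\max_{k\in A(X)}f_k$ and*
$$f_a-\max_{k\in S(X)}f_k\le2\varepsilon_n\mathbf 1\{X\text{ is flagged}\}.$$

### 4.3 Regret Analysis

Define
$$\rho^B=\min\{(T\Delta)^{2/3},\sqrt{KT\Delta}\},\qquad \tilde\rho=\min\{\rho^B,\ \sqrt{T/\Delta},\ (KT/\Delta)^{2/5}\}.$$

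**Theorem 3.** *For every $\Delta$ and every instance in $\mathcal P(\Delta)$, Algorithm 2 with the corresponding target satisfies*
$$\widetilde{\rm Reg}(T)\lesssim\Lambda(\sqrt T+\tilde\rho),\qquad{\rm Reg}^B(T)\lesssim\Lambda(\sqrt T+\rho^B).$$

Let $\tilde{\mathcal R}(\Delta)$ and $\mathcal R^B(\Delta)$ be the minimax regular and Bayes regrets over $\mathcal P(\Delta)$.

**Theorem 4.** *Let $d\ge\min\{K,T^{1/3}\}+2$ and $0<\Delta\le1/6$.*

*(a) If $\tilde\rho\ge\sqrt T$, then $\tilde{\mathcal R}(\Delta)\gtrsim\tilde\rho$.*

*(b) If $\rho^B\ge\sqrt T$, then $\mathcal R^B(\Delta)\gtrsim\rho^B$.*

*(c) If $K\ge T^{1/4}$ or $\Delta=1/6$, then $\mathcal R^B(\Delta)\ge\tilde{\mathcal R}(\Delta)\gtrsim\sqrt T$.*

The two theorems match within the factor $\Lambda$ whenever the relevant $\rho$ is at least $\sqrt T$. When $K\ge T^{1/4}$, they match for every $\Delta\le1/6$.

**Corollary 5.** *Let $d\ge\min\{K,T^{1/3}\}+2$. Over $\bigcup_\Delta\mathcal P(\Delta)$, each minimax regret lies between $cr$ and $C\Lambda r$, where*
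$$r=\sqrt T+\min\{(KT)^{4/9},T^{4/7}\}\quad\text{(regular)},\qquad r=\min\{\sqrt{KT},T^{2/3}\}\quad\text{(Bayes)}.$$

When $\Lambda=T^{o(1)}$, the regular regret therefore has exponent $1/2$ exactly when $K\le T^{1/8+o(1)}$. Its exponent is $4/7$ once $K\ge T^{2/7}$.

**Remark 1.** The lower bound of Chen et al. (2025) comes from learning $\theta^*$. In our instances the policy may be told $\theta^*$, $\Delta$ and the law of the contexts. In Theorem 4(a), the regular oracle also maximizes the mean reward, so the bound does not exploit a weakness of that oracle.

## 5 An Example without Identifiability

Second moments do not identify a mixture of regressions. Chen, Yi and Caramanis (2014) note this for Rademacher covariates. With many arms, the failure persists under large separation and an arbitrarily good warm start.

**Proposition 6.** *Let $\sigma>0$, $0<\delta\le1/4$, $K=2T+1$ and $d=2T+2$. There is a family of instances satisfying (A1), (A4), (B1) and (B2) with an absolute constant $M$, and with $\Delta\ge1/2$, on which every policy has worst-case regular regret at least $\delta^2T/6$. All instances in the family are within total $\ell_2$ distance $2\delta$ of one known parameter triple.*

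Small constants $\sigma$ and $\delta$ make (A3) and (A2) hold as well. Hence the $\sqrt T$ bound in Theorem 3 of Chen et al. (2025) cannot hold uniformly in $K$ under its stated assumptions, for any policy. The example does not concern fixed $K$.

## 6 Conclusion

With many arms, latent heterogeneity is most costly for the regular regret when it is large enough to change decisions but too small to estimate cheaply. On identifiable designs, the $\sqrt T$ lower bound can be raised to $T^{4/7}$, and the exponent can be raised no further.

Several questions remain. We have not determined the sharp dependence on $s$ and $\log d$, or the rates below $\sqrt T$ for few arms and small separation. The policy enumerates $(dT)^{O(s)}$ parameters, so it runs in polynomial time only for fixed $s$. Condition (C1) also excludes many designs in which the arm features are functions of $z$.

---

# Supplementary Materials

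## A Proof of Theorem 1

We use the Turán–Nazarov inequality in the following form.

**Lemma 7 (Nazarov, 1994).** *Let $P(t)=\sum_{k=1}^4c_ke^{\lambda_kt}$ with real $\lambda_k$. Let $I$ be a bounded interval and let $E\subset I$ have positive measure. Then, for an absolute constant $C$,*
$$\sup_I|P|\le e^{|I|\max_k|\lambda_k|}\,(C|I|/|E|)^3\sup_E|P|.$$

By (A1) and (A4), $\|\theta^*\|_2^2\le M^3$. Rounding $\gamma^*$ toward zero thus gives $\gamma^\circ\in\Gamma$, each of whose three vectors is within $1/T$ of the truth in $\ell_1$. Write $f_*=f_{\gamma^*}$ and $h_*=h_{\gamma^*}$. Since $p$ is Lipschitz,
$$\mathbb E\sup_{\|x\|_\infty\le1}\big[(f_{\gamma^\circ}-f_*)^2+(h_{\gamma^\circ}-h_*)^2\big]\lesssim T^{-2}+\mathbb E(z^\top(\theta^\circ-\theta^*))^2\lesssim T^{-2}.\tag{2}$$

**STEP 1. Mean-square error.** Under uniform play, put $d_\gamma=(f_\gamma-f_*)^2+(h_\gamma-h_*)^2\le5$ and $D(\gamma)=\mathbb Ed_\gamma$. The loss of $\gamma$ minus that of $\gamma^*$ on one sample is
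$$W_\gamma=d_\gamma-2(f_\gamma-f_*)(y-f_*)-2(h_\gamma-h_*)(y^2-\sigma^2-h_*).$$
It has mean $D(\gamma)$ and satisfies $|W_\gamma|\lesssim\sqrt{d_\gamma}(1+y^2)$. Since $|y|\le1+|\xi|$, we have $\mathbb E|W_\gamma|^k\le k!\,C^kD(\gamma)$ for $k\ge2$. Each of the following holds with probability at least $1-T^{-3}$.

- By Bernstein's inequality and a union bound, for every $\gamma\in\Gamma$ the sample mean of $W_\gamma$ is within $D(\gamma)/2+Cs\log(dT)/n$ of $D(\gamma)$.
- The point $\gamma^\circ$ is feasible. By (A4), this fails with probability at most $2ne^{-T^2/M^2}$.
- Every $\gamma\in\Gamma$ with $\mathbb P(|z^\top\theta|>M+1)>\log(|\Gamma|T^3)/n$ is infeasible, by a union bound.

Work on their intersection. Comparing $\hat\gamma$ with $\gamma^\circ$, and using (2) and $n\ge\Lambda\sqrt T$, gives
$$D(\hat\gamma)\le\kappa^2:=Cs\log(dT)/n,\qquad\mathbb P(|z^\top\hat\theta|>M+1)\le\tfrac12T^{-1/2}\le\tfrac14.\tag{3}$$

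**STEP 2. Pointwise error of the mean.** Let $Y\in\mathbb R^2$ be the projection of $z'$ onto a plane containing the non-intercept parts of $\hat\theta$ and $\theta^*$. The scores $\hat\psi=z^\top\hat\theta$ and $\psi^*=z^\top\theta^*$ are affine in $Y$, so $\hat b(z)-b^*(z)$ is a function $F(Y)$. Condition (C1) with $u=w$ gives $\mathbb E\|F(Y)\|_2^2\le M\kappa^2$.

Put $R_0=4\sqrt M$. By (A4), choose $R_1=C\sqrt{\log T}\ge R_0$ with $\mathbb P(\|Y\|_2>R_1)\le1/T$. Define the subsets of $\mathbb R^2$
$$\mathcal K=\{|\hat\psi|\le M+1,\ |\psi^*|\le M+1,\ \|Y\|_2\le R_1\},$$
$$\mathcal E=\mathcal K\cap\{\|Y\|_2\le R_0,\ \|F\|_2\le\sqrt{8M}\kappa\}.$$
The set $\mathcal K$ is convex and has probability at least $1-T^{-1/2}$. By Markov's inequality and (3), $\mathcal E$ has probability at least $1-\frac14-\frac18-\frac18=\frac12$. By (C2), its area is at least $1/(2M)$.

Fix $y_0\in\mathcal K$ and use polar coordinates about $y_0$. If $\|y_0\|_2\le R_0$, all points of $\mathcal E$ are within distance $2R_0$. Otherwise they are within distance $2\|y_0\|_2$ and lie in a cone of angle at most $\pi R_0/\|y_0\|_2$. In either case, some ray from $y_0$ meets $\mathcal E$ in a set $E$ of length at least ${\rm area}(\mathcal E)/(4\pi R_0)\gtrsim1$. This ray meets $\mathcal K$ in a segment $I\ni y_0$ of length at most $2R_1$.

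For a unit vector $u$, the function
$$(1+e^{\hat\psi})(1+e^{\psi^*})\,u^\top F$$
is a linear combination of $1$, $e^{\hat\psi}$, $e^{\psi^*}$ and $e^{\hat\psi+\psi^*}$. Each exponent is affine along $I$ and varies by at most $4(M+1)$. The multiplier of $u^\top F$ lies in $[1,(1+e^{M+1})^2]$. Lemma 7 therefore yields $\|F(y_0)\|_2\lesssim R_1^3\kappa$. As $F(y_0)$ is $4s$-sparse,
$$\|F(y_0)\|_1\lesssim\sqrt s\,(\log T)^{3/2}\kappa\lesssim\Lambda/\sqrt n .$$
This proves (a) for large $C_0$.

**STEP 3. The direction of heterogeneity.** Let $\omega(z)^2=p(\psi^*)(1-p(\psi^*))$ with $\omega>0$, and define $\hat\omega$ likewise. Then $h_*-f_*^2=\omega^2(x^\top v^*)^2$, and the same identity holds for $\hat\gamma$. By (3), these two functions differ by at most $3\kappa$ in $L_1$. Factoring the difference of squares and applying (C1) gives
$$\mathbb E\big[\|\omega v^*-\hat\omega\hat v\|_2\,\|\omega v^*+\hat\omega\hat v\|_2\big]\le3M\kappa .$$
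By Markov's inequality and (3), there is a $z$ at which the product is at most $6M\kappa$ and $\omega,\hat\omega\in[c,1/2]$. The larger factor is at least $\max\{\omega\Delta,\hat\omega\|\hat v\|_2\}$. Thus one choice of $c_\star=\pm\hat\omega/\omega$ satisfies
$$\|v^*-c_\star\hat v\|_2\le\frac{C_1\kappa}{\max\{\Delta,\|\hat v\|_2\}},\qquad|c_\star|\le C_1 .$$
Enlarge $C_0$ so that $2C_1\sqrt s\kappa\le\varepsilon_n$. Sparsity then gives (b).

If $\Delta^2\le2C_1\kappa$, then $\sqrt s\Delta\le\varepsilon_n/\Delta$. Otherwise $\Delta\le C_1\|\hat v\|_2+\Delta/2$, so $\|\hat v\|_2\gtrsim\Delta$. This proves (c). ∎

## B Proofs for the Regret Results

### B.1 Proof for the Shortlist Accuracy

**Proof of Theorem 2.** Write $\varepsilon=\varepsilon_n$ and work on the event of Theorem 1. Since $\|\hat v\|_2\le2$, we have $T^{-1/2}\le\varepsilon\le\eta$ and $\varepsilon+\varepsilon/\|\hat v\|_2\le\eta$.

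The reference contexts are independent of $\hat\gamma$. By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, the frequencies of $\{|A|\ge2\}$ and of all events $\{U^\pm\ge u\}$ are within $\varepsilon$ of their probabilities. This fails with probability at most $6e^{-2n\varepsilon^2}\le T^{-2}$, and we assume that it holds.

*Part (a).* A flagged context has $|A|\ge2$, an event of probability at most $\hat q+\varepsilon$. It also satisfies $\bar F_\pm(U^\pm(X))\le9M\eta$ for some sign, where $\bar F_\pm(u)=\mathbb P(U^\pm\ge u)$. Every random variable $U$ obeys $\mathbb P(\bar F(U)\le t)\le t$. The two signs together thus contribute at most $18M\eta$.

*Part (b).* For $z\in\mathcal Z$,
$$|\ell_k(\hat p)-f_k|\le\varepsilon\quad\text{for all }k.\tag{4}$$
If also $|A|\ge2$, two arms have means within $4\varepsilon$ of the best. Since $|x_k^\top\beta_1^*-f_k|\le\|v^*\|_1\le\sqrt{2s}\Delta$, this forces ${\rm gap}_1\le4\varepsilon+2\sqrt{2s}\Delta$. By (B2), $\hat q\lesssim\varepsilon+\sqrt s\Delta$. For the regular target it follows that $q_n\lesssim\varepsilon+\min\{\sqrt s\Delta,\varepsilon/\|\hat v\|_2\}$, and Theorem 1(c) applies.

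*Part (c).* Let $z\in\mathcal Z$. By (4), $A$ contains every arm of maximal mean. Also by (4), the maximizer of $\ell_k(\hat p)$ has mean within $2\varepsilon$ of the best, and it beats every arm outside $A$. It remains to show that $X$ is flagged whenever $a\in A\setminus S$. In that case $|A|\ge2$, which suffices if $\eta=\infty$. Assume from now on that $\eta<\infty$, so $a=\tilde a$.

We first place the groups on the estimated line. For $z\in\mathcal Z$, put $p^*=p(z^\top\theta^*)$ and
$$t_1(z)=\hat p+c_\star(1-p^*),\qquad t_2(z)=\hat p-c_\star p^* .$$
We have $\beta_1^*=b^*(z)+(1-p^*)v^*$ and $\beta_2^*=b^*(z)-p^*v^*$. Theorem 1 therefore gives $\|\hat\beta_2+t_g(z)\hat v-\beta_g^*\|_1\le\eta$.

Depending only on the sign of $c_\star$, one group $g_+$ has $t_{g_+}(z)\ge\hat p$ throughout $\mathcal Z$, and the other group $g_-$ has $t_{g_-}(z)\le\hat p$. Let $t_+=\sup_{\mathcal Z}t_{g_+}$ and $t_-=\inf_{\mathcal Z}t_{g_-}$. These are finite, and by continuity
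$$t_-\le\hat p\le t_+\ \text{ on }\mathcal Z,\qquad|\ell_k(t_\pm)-x_k^\top\beta^*_{g_\pm}|\le\eta\ \text{ for all }k.\tag{5}$$

Next we show that every context with $t_+\in J$ is flagged. Consider any context with $z\in\mathcal Z$ and $U^+\ge t_+$. As $J$ is closed, two arms of $A$ have $G_k(t)\le4\eta$ at some $t\ge t_+$. The same bound holds at $\hat p$. Each $G_k$ is convex, so the bound holds at $t_+$. By (5), ${\rm gap}_{g_+}\le6\eta$. Hence
$$\mathbb P(U^+\ge t_+)\le6M\eta+T^{-1/2}\le7M\eta ,$$
and the reference frequency of this event is at most $8M\eta$. This proves the claim.

Finally, let $\tilde a\in A\setminus S$ and suppose $\tilde g=g_+$. By (5), $G_{\tilde a}(t_+)\le2\eta$. Let $k\in S$ maximize $x_k^\top\hat v$ over $A$. Since $t_+\ge\hat p$,
$$\ell_k(t_+)-\ell_{\tilde a}(t_+)\ge\ell_k(\hat p)-\ell_{\tilde a}(\hat p)\ge-2\varepsilon .$$
Thus $G_k(t_+)\le4\eta$. As $k\ne\tilde a$, we have $t_+\in J(X)$, so $X$ is flagged. The case $\tilde g=g_-$ is symmetric. ∎

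### B.2 Proof for the Regret Upper Bound

Let $(\rho,\bar q(R))$ denote $(\tilde\rho,\ \min\{\Delta,1/(\Delta\sqrt R)\})$ for the regular target and $(\rho^B,\Delta)$ for the Bayes target. In both cases, $\rho$ is the unique positive solution of
$$R=T\,\bar q(R)\min\{R^{-1/2},K/R\}.\tag{6}$$
Indeed, the right side is a minimum of decreasing powers of $R$, whose fixed points are the terms defining $\rho$.

**Lemma 8.** *For any fixed rule $X\mapsto\mathcal L(X)\neq\emptyset$, at most $T$ rounds of the second stage of Algorithm 2 satisfy*
$$\mathbb E\sum_i\Big(\max_{k\in\mathcal L(X_i)}f_{i,k}-f_{i,\hat a_i}\Big)\le\frac{3T\,\mathbb E|\mathcal L|}{\lambda}+C\lambda\Lambda .$$

This is the argument of Foster and Rakhlin (2020). Section C.1 gives a proof for our noise and grid.

**Proof of Theorem 3.** There are at most $\log_2T$ completed episodes, and each round costs at most 2. Failures of Theorem 2 in these episodes therefore contribute $O(1)$ to the regret. Assume there are none, and put $r=\sqrt T+\rho$.

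Suppose a completed episode has $n\ge B\Lambda r$, where $B\ge1$. By Theorem 2(b) and the definition of $\varepsilon_n$,
$$q_n\lesssim\sqrt\Lambda\,(r^{-1/2}+\bar q(r)),\qquad\min\{\varepsilon_n,K\Lambda/n\}\lesssim\sqrt{\Lambda}\,\min\{r^{-1/2},K/r\}.$$
Since $r\ge\rho$, equation (6) bounds the left side of (1) by $C\Lambda(T/r+r)\le2C\Lambda r$. So (1) holds if $B$ is a large constant. Every episode that begins thus has $n\le2B\Lambda r$, and exploration costs $O(\Lambda r)$ in total.

Condition on the exploration data, and let $n$ be the value at which (1) holds. Contexts with $z\notin\mathcal Z$ contribute at most $2\sqrt T$ to $\mathbb E\sum_i(f_{i,a_i}-\max_{k\in\mathcal L}f_{i,k})$. For the other contexts, apply Theorem 2 and (1).

- If $K\Lambda/n>\varepsilon_n$, they contribute at most $2Tq_n\varepsilon_n\le2n$, and $|\mathcal L|\le3$.
- If $K\Lambda/n\le\varepsilon_n$, they contribute at most zero. Here $\mathbb E|\mathcal L|\le3+Kq_n$ and $TKq_n/\lambda\le n$.

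By Lemma 8, the second stage costs $O(\sqrt T+T\Lambda/n+n)=O(\Lambda r)$. ∎

### B.3 Proof for the Regret Lower Bound

Let $\Xi$ equal $1/3$ with probability $2/3$ and $-2/3$ otherwise, so that $\mathbb E\Xi=0$. Let $\mathsf Q_{t,u}$ be the law of $t+u\Xi+\xi$. The next two lemmas are proved in Section C.

**Lemma 9.** *For $t,t',u,u'\in[-1,1]$,*
$${\rm KL}(\mathsf Q_{t,u}\|\mathsf Q_{t',u'})\lesssim(t-t')^2+(u^2-u'^2)^2+(u^3-u'^3)^2 .$$

**Lemma 10.** *If $x$ is uniform on $[-1/4,1/4]^d$, then $\mathbb E|x^\top u||x^\top w|\ge c\|u\|_2\|w\|_2$ for an absolute $c>0$.*

**Proof of Theorem 4.** In (a) and (b), $\sqrt{KT\Delta}\ge\sqrt T$ forces $K\ge6$. The same holds when $K\ge T^{1/4}$. For these cases put $m=\min\{K,\lceil T^{1/3}\rceil\}-2$, so that $m\ge4$ and $m\ge\frac23\min\{K,T^{1/3}\}$.

**STEP 1. The instances.** Let $e_1,\dots,e_m,e_{\rm A},e_{\rm B},e_{\rm C}$ be distinct coordinate vectors. We use parameters $q,\nu\le1/6$, $\delta\le\Delta/2$ and $\iota\in\{0,1\}$ in three configurations.

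- Case I, for (a): $\iota=1$, $q=\delta$ and $0<\nu\le\delta/6$.
- Case II, for (b): $\iota=0$, $q=\delta$ and $0<\nu\le\delta/6$.
- Case III, for $K\ge T^{1/4}$: $\iota=0$, $\delta=0$ and $q=\nu>0$.

Let $z=(1,z')$, with $z'$ standard Gaussian and independent of the arms. Let $\theta^*=(\log2,0,\dots,0)$. Group 1 then has probability $2/3$, and $\tilde g=1$. For $j\in[m]$, define
$$\mu_j=\tfrac12e_{\rm A}+\nu e_j,\qquad v_j=\sqrt{\Delta^2-(1+\iota)\delta^2}\;e_{\rm B}+\delta e_{\rm C}+\iota\delta e_j .$$
Instance $j$ has $\beta_1^*=\mu_j+v_j/3$ and $\beta_2^*=\mu_j-2v_j/3$. Its separation is $\Delta$, and arm $x$ has reward law $\mathsf Q_{x^\top\mu_j,\,x^\top v_j}$. Moreover $\|\beta_g^*\|_1\le\frac12+\frac16+\frac23\sqrt3\Delta\le1$. The reference instance $0$ deletes the $e_j$ terms. It need not belong to the class.

With probability $1-q$, the menu is *ordinary*. It has $e_{\rm A}$ in a uniformly random position, and its other arms are independent *probes*, uniform on $[-1/4,1/4]^d$. In both groups, $e_{\rm A}$ is worth $1/2$ and a probe is worth at most $1/4$.

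With probability $q$, the menu is *hard*. It contains $\chi_k=e_k-e_{\rm C}/2$ for $k\in[m]$, the arm $-e_{\rm C}$, and in Case II the arm $e_{\rm C}$. It is padded with copies of $-e_{\rm A}$, which are worth $-1/2$. The values in instance $j$ are as follows.

| Arm | Group 1 | Group 2 | Mean |
|---|---|---|---|
| $\chi_j$, if $\iota=1$ | $\nu+\delta/6$ | $\nu-\delta/3$ | $\nu$ |
| $\chi_j$, if $\iota=0$ | $\nu-\delta/6$ | $\nu+\delta/3$ | $\nu$ |
| $\chi_k$, $k\ne j$ | $-\delta/6$ | $\delta/3$ | $0$ |
| $-e_{\rm C}$ | $-\delta/3$ | $2\delta/3$ | $0$ |
| $e_{\rm C}$ (Case II) | $\delta/3$ | $-2\delta/3$ | $0$ |

Both gaps are at least $q/6$ on hard menus and at least $1/4$ on ordinary ones. Hence $\mathbb P({\rm gap}_g\le t)\le6t$. Each position holds a probe with probability at least $1/4$, and otherwise holds a vector of Euclidean norm at most $\sqrt5/2$. This gives (A4) and, by Lemma 10, (C1). Conditions (A1), (B1) and (C2) hold by construction. So instances $1,\dots,m$ belong to $\mathcal P(\Delta)$.

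The arm of largest mean is $e_{\rm A}$ on ordinary menus and $\chi_j$ on hard ones. In Cases I and III it is also the regular oracle's arm. Let $N$ count the probes played, $H$ the hard menus, and $N_j$ the plays of $\chi_j$. In each case the relevant regret is at least
$$\mathbb E_j[N/4+\nu(H-N_j)].\tag{7}$$

**STEP 2. Information.** Only probes and $\chi_j$ have different reward laws in instances $0$ and $j$. For a probe, $x^\top v$ changes by at most $\iota\delta$ and has size at most $\Delta$. For $\chi_j$, it is unchanged if $\iota=0$, and changes from $-\delta/2$ to $\delta/2$ if $\iota=1$. Its square is unchanged in both cases. The mean of either arm changes by at most $\nu$.

Stop the history just after the $n$-th probe, or at time $T$ if there is no such probe. Let ${\rm KL}_j$ be the divergence of its law under $0$ from its law under $j$. The chain rule, Lemma 9 and $\sum_j\mathbb E_0N_j\le qT$ give
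$$\frac1m\sum_j{\rm KL}_j\le C\Big[n(\nu^2+\iota\delta^2\Delta^2)+\frac{qT}m(\nu^2+\iota\delta^6)\Big].\tag{8}$$

Suppose that the right side is at most $1/50$ and that $qT\ge64$. The event $\mathcal A_j=\{N<n,\ N_j\ge qT/2\}$ is determined by the stopped history. Markov's inequality gives $m^{-1}\sum_j\mathbb P_0(\mathcal A_j)\le2/m\le1/2$. By Pinsker's and Jensen's inequalities, some $j$ has $\mathbb P_j(\mathcal A_j)\le0.6$. Chebyshev's inequality gives $\mathbb P(H<3qT/4)\le1/4$.

With probability at least $0.15$ under this $j$, either $N\ge n$ or $H-N_j\ge qT/4$. By (7), the regret is at least
$$\tfrac{3}{80}\min\{n,\ \nu qT\}.\tag{9}$$

**STEP 3. Choice of parameters.** In Cases I and II, let $R=\rho\in[\sqrt T,T^{2/3}]$. Put $q_0=\bar q(R)$ and $\nu_0=\min\{R^{-1/2},K/R\}$. Equation (6) says that $Tq_0\nu_0=R$. Consequently,
$$R\nu_0^2\le1,\qquad Tq_0\nu_0^2=\min\{\sqrt R,K\}\le\tfrac32m,\qquad q_0\ge R^{3/2}/T\ge R^{-1/2}\ge\nu_0 .$$
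In Case I we have $q_0\le\Delta$ and $q_0\le1/(\Delta\sqrt R)$. These give $Rq_0^2\Delta^2\le1$ and $q_0^4\le1/R\le R/T=q_0\nu_0$, so $q_0^3\le\nu_0$.

Take $n=\lceil R\rceil$, $q=\delta=cq_0$ and $\nu=c\nu_0/6$, with $c\le1/2$. These values meet the requirements of Step 1. The right side of (8) is at most $C'c^2$, which is below $1/50$ for small $c$. Also $qT\ge cT^{3/4}\ge64$. Thus (9) is of order $R$, proving (a) and (b).

In Case III, take $n=\lceil\sqrt T\rceil$ and $q=\nu=cT^{-1/4}$. Since $m\ge\frac23T^{1/4}$, the right side of (8) is again at most $C'c^2$, and $qT\ge64$. Now (9) is of order $\sqrt T$.

**STEP 4. The case $\Delta=1/6$ with any $K\ge2$.** Keep the law of $z$. Use an ordinary menu with probability $1/2$. Otherwise offer $e_{\rm C}$ and $-e_{\rm C}$, padded with $-e_{\rm A}$. For $\varsigma=\pm1$ and $\nu=c/\sqrt T\le1/24$, set
$$\theta^*=0,\qquad\beta_1^*=\tfrac12e_{\rm A}+\varsigma(\nu+\tfrac1{12})e_{\rm C},\qquad\beta_2^*=\tfrac12e_{\rm A}+\varsigma(\nu-\tfrac1{12})e_{\rm C}.$$
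All gaps are at least $1/12$, and both instances lie in $\mathcal P(1/6)$ as before. The regular oracle maximizes the mean. On the second menu it plays $\varsigma e_{\rm C}$, and any other arm costs at least $2\nu$.

For each arm, the two reward laws are translates by at most $2\nu$. By convexity of KL, the two full histories have divergence at most $2T\nu^2/\sigma^2$. For small $c$, their total variation distance is at most $1/2$. The same bound holds conditionally on any given round having the second menu. In such a round the policy therefore errs with probability at least $1/4$, averaged over $\varsigma$. The average regret is at least $\nu T/4$. ∎

**Proof of Corollary 5.** A minimum is at most any weighted geometric mean, so
$$\min\{(T\Delta)^{2/3},(T/\Delta)^{1/2}\}\le T^{4/7},\qquad\min\{(KT\Delta)^{1/2},(KT/\Delta)^{2/5}\}\le(KT)^{4/9}.$$
The weights are $(3/7,4/7)$ and $(4/9,5/9)$. Together with $\Delta\le2$ and Theorem 3, this gives both upper bounds.

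For the regular lower bound, let $R=\min\{(KT)^{4/9},T^{4/7}\}$ and $\Delta=R^{-1/4}$. All four terms of $\tilde\rho$ are then at least $R$. Apply Theorem 4(a) if $R\ge\sqrt T$, and Theorem 4(c) with $\Delta=1/6$ otherwise. For the Bayes lower bound, apply (b) or (c) with $\Delta=1/6$. ∎

### B.4 Proof for the Example

**Proof of Proposition 6.** Use coordinate vectors $e_1,\dots,e_{2T},e_{\rm A},e_{\rm B}$. For $j\in[2T]$, put $w_j=e_{\rm B}/4+\delta e_j$ and
$$\theta^*=(\log2,0,\dots,0),\qquad\beta_1^*=e_{\rm A}/2+w_j,\qquad\beta_2^*=e_{\rm A}/2-w_j .$$
Deleting $\delta e_j$ gives the known triple. Let $z_2,\dots,z_d$ be independent standard Gaussians. Independently of them, draw $z_1$ and the menu as follows.

- With probability $1/2$, set $z_1=0$ and place $e_{\rm A}$ in a uniformly random position. Each other arm is a probe. With equal probabilities, a probe is $\pm e_{\rm B}/4$, or it has independent uniform $\pm1/4$ entries except for a zero in coordinate ${\rm B}$.
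- With probability $1/2-\delta$, set $z_1=1$ and offer $e_{\rm A}$ and $K-1$ zero vectors.
- With probability $\delta$, set $z_1=1$ and offer the hard menu $e_1,\dots,e_{2T},-e_{\rm B}$.

A probe has second-moment matrix $I/32$, and $\mathbb Ezz^\top={\rm diag}(1/2,1,\dots,1)$. Both gaps are at least $\delta$ on hard menus and at least $1/4$ elsewhere. So the four assumptions hold with an absolute constant. The regular oracle always maximizes the mean. On a hard menu it plays $e_j$, and any other arm costs at least $\delta/3$.

Probes occur only when the groups are equally likely, and for a probe $|x^\top w_j|$ does not depend on $j$. Their reward laws therefore do not depend on $j$. Consider a reference run that uses these common laws, but in which every $e_k$, $k\in[2T]$, returns pure noise. Instance $j$ can be coupled to agree with this run until $e_j$ is first played.

The reference run plays at most $T$ of these $2T$ arms. Given that run, a uniformly random $j$ is never played with probability at least $1/2$. The average regret is thus at least $\frac12\cdot\delta T\cdot\frac\delta3$. ∎

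## C Proofs for the Technical Lemmas

### C.1 Proof of Lemma 8

Fix a round. Let $P_k$ be the probability of playing $k$, and put $L=|\mathcal L|$, $D_k=\bar f_{k^\circ}-\bar f_k$ and $E_k=f_k-\bar f_k$. Then $P_k\ge1/(L+\lambda D_k)$ for all $k\in\mathcal L$, and $\sum_kP_kD_k\le L/\lambda$. For any $l\in\mathcal L$,
$$f_l-\sum_kP_kf_k=\sum_kP_kD_k+(E_l-D_l)-\sum_kP_kE_k\le\frac{3L}\lambda+\frac\lambda2\sum_kP_kE_k^2 .$$
Here we used $E_l\le\lambda P_lE_l^2/4+1/(\lambda P_l)$ and $-E_k\le\lambda E_k^2/4+1/\lambda$. It remains to show that $\mathbb E\sum_iE_{i,\hat a_i}^2\lesssim\Lambda$.

At the chosen arm, put $u_{i,\gamma}=f_\gamma-f_*\in[-2,2]$ and $\zeta_i=y_i-f_*$. Given the past, the context and the arm, $\zeta_i$ is centered and sub-Gaussian with variance proxy $1+\sigma^2$. The excess loss $V_{i,\gamma}=u_{i,\gamma}^2-2u_{i,\gamma}\zeta_i$ therefore satisfies, conditionally,
$$\mathbb Ee^{-\alpha V_{i,\gamma}}\le e^{-\alpha u_{i,\gamma}^2/2}\le1-\alpha u_{i,\gamma}^2/4 .$$

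Let $Z_i=|\Gamma|^{-1}\sum_\gamma\exp(-\alpha\sum_{l\le i}V_{l,\gamma})$. The ratio $Z_i/Z_{i-1}$ is the average of $e^{-\alpha V_{i,\gamma}}$ under the algorithm's weights. Using $\log t\le t-1$ and Jensen's inequality,
$$\mathbb E\log(Z_i/Z_{i-1})\le-\tfrac\alpha4\,\mathbb EE_{i,\hat a_i}^2 .$$
On the other hand, keeping only the term $\gamma^\circ$ and using (2) gives $\mathbb E\log Z_i\ge-\log|\Gamma|-C/T$ for every $i\le T$. Summing over the rounds proves the claim. ∎

### C.2 Proof of Lemma 9

We use the Hermite expansion, as in Wu and Yang (2020). Translate so that $t'=0$ and $|t|\le2$, and divide the rewards by $\sigma$. Put $V=(t+u\Xi)/\sigma$ and $V'=u'\Xi/\sigma$. With $\phi$ the standard normal density, the first law has density
$$\phi(y)\,\mathbb Ee^{yV-V^2/2}=\phi(y)\sum_{k\ge0}\frac{\mathbb EV^k}{k!}{\rm He}_k(y),$$
and the second has the same form with $V'$. Since $\mathbb EV'=0$, Jensen's inequality bounds the second density below by $\phi(y)e^{-1/(2\sigma^2)}$. Orthogonality of the Hermite polynomials gives
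$${\rm KL}\le\chi^2\le e^{1/(2\sigma^2)}\sum_{k\ge1}\frac{(\mathbb EV^k-\mathbb EV'^k)^2}{k!}.$$

Removing $t$ changes $\mathbb E(t+u\Xi)^k$ by at most $k3^{k-1}|t|$. Replacing $u$ by $u'$ then has no effect for $k=1$. For $k\ge2$, the power $u^k$ is a product of at most $k$ factors $u^2$ and $u^3$, so
$$|u^k-u'^k|\le k\,(|u^2-u'^2|+|u^3-u'^3|).$$
The series $\sum_kk^29^k\sigma^{-2k}/k!$ converges, and the lemma follows. ∎

### C.3 Proof of Lemma 10

Rescale so that the coordinates have variance $1$ and fourth moment $9/5$, and let $u,w$ be unit vectors. For $V=(x^\top u)(x^\top w)$,
$$\mathbb EV^2=1+2(u^\top w)^2-\tfrac65\sum_lu_l^2w_l^2 .$$
Let $P_+$ and $P_-$ be the sums of the positive and negative parts of the numbers $u_lw_l$. Then $P_++P_-\le1$ and $P_+-P_-=u^\top w$. Hence
$$\sum_lu_l^2w_l^2\le P_+^2+P_-^2\le\tfrac12\big(1+(u^\top w)^2\big),$$
and so $\mathbb EV^2\ge2/5$. Sub-Gaussianity bounds $\mathbb EV^4$ by an absolute constant. Hölder's inequality gives $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}\ge c$. ∎
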